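# Toscani–Fourier Distance on Curved Models: Sharp Wasserstein Control, an Uncertainty Principle, and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The Toscani–Fourier distance $\mathrm T_{s,p}$ is a weighted $L^p$ distance between characteristic functions, proposed as an inexpensive substitute for the Wasserstein distance $W_r$. Its quality on a model class is measured by the supremum of the exponents $\kappa$ for which $W_r\lesssim \mathrm T_{s,p}^{\kappa}$. We study this supremum for distributions on a compact $k$-dimensional manifold in $\mathbb R^d$. Put $H=s-d/p$. For $p\ge2$ only the dimension matters, but for $1\le p<2$ curvature matters as well. On flat manifolds the answer is then $1/\max\{r,H+k/p\}$. We prove that it equals $1/\max\{r,H+k/2\}$ on all elliptic $k$-manifolds, which include all submanifolds of spheres, if and only if Kakeya sets in $\mathbb R^{k+1}$ have full Minkowski dimension. The formula is therefore unconditional for curves and surfaces, and the recently announced solution of the Kakeya conjecture gives it for every $k$. On elliptic hypersurfaces the endpoint exponent $1/(H+k/2)$ fails for every $p<2$. The main step is an uncertainty principle for functions supported near a convex hypersurface.

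## 1 Introduction

Distances between characteristic functions can be evaluated without solving a transport problem. They were developed in kinetic theory (Gabetta et al., 1995), they include the energy distance (Székely and Rizzo, 2013), and they have been used in place of Wasserstein distances in imaging (Auricchio et al., 2020). Such a substitution is justified by a reverse inequality, which bounds the transport distance by a power of the Fourier distance. For kernel discrepancies, inequalities of this kind were proved by Vayer and Gribonval (2023) and Modeste and Dombry (2024).

Mohammadi (2026) treats the whole family $\mathrm T_{s,p}$. With $H=s-d/p$, that paper bounds $W_1$ on a ball of $\mathbb R^d$ with exponent $1/(H+d)$, and with exponent $1/(H+d/p)$ when $p\le2$ and $s\ge1$. It asks what happens on models of low intrinsic dimension, and which geometric features the Fourier test class detects.

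We answer both questions for a large class of manifolds. The interesting range is $p<2$, which kernel methods do not reach. Consider directional data on $\mathbb S^2\subset\mathbb R^3$, with $p=1$. The ambient bound gives the exponent $1/(H+3)$. Counting the intrinsic dimension gives $1/(H+2)$, which is optimal on a flat disc. On the sphere the true value is $1/(H+1)$, and this statement is equivalent to the Minkowski form of the three-dimensional Kakeya theorem of Wang and Zahl (2025).

The closest work in harmonic analysis is by Bampouras and Perfekt (2026), who study boundary-weighted inequalities for functions on a ball in $\mathbb R^n$ with Fourier transform in $L^p$. They show that the critical inequality fails for $p<2$, and that the subcritical inequalities imply the Minkowski form of the Kakeya conjecture. They also derive the subcritical inequalities from the restriction conjecture when $p\ge 2n/(n+1)$. Our negative results use the same mechanism as theirs, which goes back to Fefferman (1971). Our positive result runs in the other direction. For functions supported in a thin shell, it starts from the Minkowski form of the Kakeya conjecture and reaches $p=1$, where restriction estimates give no gain.

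### 1.1 Contributions and Scope

*(i) The sharp exponent.* Theorem 6 determines the reverse exponent on elliptic manifolds of any codimension, for all $p$, $H$ and $r$, given the Kakeya conjecture in dimension $k+1$. Theorem 7 shows that this hypothesis is necessary and that the endpoint fails on hypersurfaces.

*(ii) An uncertainty principle.* Theorem 10 says that if a function lives near a convex hypersurface and its Fourier transform is small outside an arbitrary set, then the function is small outside a correspondingly small set.

*(iii) Duality and quantization.* Proposition 13 shows which Hölder functions the Fourier test class reproduces on a curved model. Corollary 14 gives the optimal rate of approximation by atomic measures.

Constants may depend on the manifold and on all fixed parameters. Remark 9 states which dimensions rest on recent preprints.

**Organization.** Section 2 gives the bounds that depend only on dimension. Section 3 states the main theorems, Section 4 the uncertainty principle, and Section 5 its consequences. The proofs are in Appendix A.

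## 2 Definitions and Dimension Bounds

Write $\widehat\sigma(u)=\int e^{iu\cdot x}\,d\sigma(x)$. Fix $1\le p<\infty$ and $s$ with $H:=s-d/p\in(0,1)$, and set
$$\mathrm T_{s,p}(\mu,\nu)=\Big(\int_{\mathbb R^d}\frac{|\widehat\mu(u)-\widehat\nu(u)|^p}{|u|^{d+pH}}\,du\Big)^{1/p}.$$
Throughout, $M\subset\mathbb R^d$ is a compact smooth submanifold of dimension $k\ge1$, possibly with boundary. We write $\mathcal P(M)$ for the probability measures on $M$, and put
$$\alpha:=H+\frac k2,\qquad \alpha_p:=H+\frac{k}{\min\{p,2\}}.$$

**Definition 1 (Reverse exponent).** For $1\le r<\infty$, let $\vartheta_r(M)$ be the supremum of all $\kappa>0$ for which there is a constant $C$ with $W_r\le C\,\mathrm T_{s,p}^{\kappa}$ on $\mathcal P(M)\times\mathcal P(M)$.

The next lemma is a smooth version of the usual multiscale transport bound (see Fournier and Guillin, 2015). For a function $\rho$ on $\mathbb R^d$, write $\rho_R(x)=R^d\rho(Rx)$.

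**Lemma 2 (From smoothing to transport).** *There is a smooth even probability density $\rho$, supported in the unit ball, with the following property. Suppose that $\gamma>0$ and*
$$\|(\mu-\nu)*\rho_R\|_1\lesssim R^{\gamma}\,\mathrm T_{s,p}(\mu,\nu)\qquad(R\ge1,\ \mu,\nu\in\mathcal P(M)).\tag{1}$$
*Then $W_r\lesssim \mathrm T_{s,p}^{1/\max\{r,\gamma\}}$ on $\mathcal P(M)$ for every $r\ne\gamma$.*

**Proposition 3 (Dimension bounds).** *For every $M$,*
$$\frac1{\max\{r,\alpha_p\}}\le\vartheta_r(M)\le\frac1{\max\{r,\alpha\}}.\tag{2}$$
*If $r<\alpha_p$, then $W_r\lesssim\mathrm T_{s,p}^{1/\alpha_p}$. If $M$ contains a flat $k$-dimensional disc, the first inequality in (2) is an equality.*

This proposition is our baseline and uses only standard arguments. The two sides of (2) agree for $p\ge2$. The rest of the paper concerns the gap for $p<2$.

## 3 Sharp Comparison with Wasserstein on Curved Models

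**Definition 4 (Elliptic manifold).** We call $M$ *elliptic* if at every point there is a normal vector $e$ for which the second fundamental form $\langle \mathrm{II}(\cdot,\cdot),e\rangle$ is positive definite.

Every submanifold of a sphere is elliptic, with $e$ the inward radial vector. The class therefore includes manifolds of unit-normalized feature vectors, Stiefel manifolds, and products of spheres. It also includes positively curved hypersurfaces and curves with nonvanishing curvature.

**Definition 5 (Kakeya statement).** A *Kakeya set* is a compact subset of $\mathbb R^n$ containing a unit segment in every direction. We write $\mathrm{Kak}(n)$ for the statement that every Kakeya set in $\mathbb R^n$ has lower Minkowski dimension $n$.

**Theorem 6 (Sharp exponent).** *Let $M\subset\mathbb R^d$ be elliptic of dimension $k$, and assume $\mathrm{Kak}(k+1)$. Then for all $1\le p<\infty$, $0<H<1$ and $1\le r<\infty$,*
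$$\vartheta_r(M)=\frac1{\max\{r,\ H+k/2\}}.\tag{3}$$

At fixed $H$, every member of the family thus has the same exponent as the energy distance on an elliptic model. The required Kakeya statement depends only on the intrinsic dimension.

**Theorem 7 (Kakeya sets as obstructions).** *Let $M\subset\mathbb R^{k+1}$ be an elliptic hypersurface, and let $1\le p<2$.*

1. *There is no constant $C$ with $W_1\le C\,\mathrm T_{s,p}^{1/\alpha}$ on $\mathcal P(M)$.*
2. *If $\mathrm{Kak}(k+1)$ is false, then $\vartheta_1(M)<1/\alpha$.*

Part 1 is unconditional in every dimension. For $p\ge2$ and $\alpha>1$, by contrast, the endpoint inequality holds by Proposition 3.

**Corollary 8 (Equivalence).** *For $k\ge2$ the following are equivalent.*

- *(a) $\mathrm{Kak}(k+1)$ holds.*
- *(b) Formula (3) holds for all elliptic $k$-manifolds and all parameters.*
- *(c) For some $p\in[1,2)$ and some $H\in(0,1)$, the sphere $\mathbb S^k\subset\mathbb R^{k+1}$ has $\vartheta_1(\mathbb S^k)=1/(H+k/2)$.*

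*Proof.* Theorem 6 gives (a)⇒(b), and (b)⇒(c) because $\alpha>1$. Theorem 7 gives (c)⇒(a). ∎

**Remark 9 (Status of the hypothesis).** $\mathrm{Kak}(2)$ is due to Davies (1971) and $\mathrm{Kak}(3)$ to Wang and Zahl (2025). Hence (3) holds for elliptic curves and surfaces in every ambient dimension. OpenAI (2026) has announced the four-dimensional Kakeya theorem and the local smoothing theorem in all dimensions. The latter implies $\mathrm{Kak}(n)$ for all $n$ (see Bell et al., 2026), and so gives (3) for all $k$. We have not verified these announcements, and no proof below uses them.

## 4 An Uncertainty Principle near Convex Hypersurfaces

A *convex patch* in $\mathbb R^n$ is, in suitable orthonormal coordinates, a graph $\Sigma=\{(y,h(y)):y\in D\}$. Here $D\subset\mathbb R^{n-1}$ is a closed ball, and $h$ is smooth with positive definite Hessian on a neighborhood of $D$. Let $\Sigma_R$ be the closed $R^{-1}$-neighborhood of $\Sigma$.

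**Theorem 10 (Uncertainty principle).** *Assume $\mathrm{Kak}(n)$. Let $\Sigma\subset\mathbb R^n$ be a convex patch, let $\varepsilon,N>0$, and let $R\ge R_0(\Sigma,\varepsilon,N)$. For every measurable $X\subset\mathbb R^n$ of finite measure there is a measurable set $A$ with*
$$|A|\le R^{-(n+1)+\varepsilon}|X|$$
*such that every $f\in L^2$ supported in $\Sigma_R$ satisfies*
$$\int_{A^c}|f|^2\le R^{\varepsilon}\int_{X^c}|\widehat f|^2+R^{-N}\int|f|^2.\tag{4}$$

The shell $\Sigma_R$ is made of essentially flat caps of volume $R^{-(n+1)/2}$, each dual to a tube of volume $R^{(n+1)/2}$. The theorem says that a set with the volume of $m$ tubes can hide at most $R^\varepsilon m$ caps, whatever its shape.

**Corollary 11 (An $L^1$ inequality).** *Assume $\mathrm{Kak}(n)$. For every $\varepsilon>0$, $R\ge1$ and $f\in L^2$ supported in $\Sigma_R$,*
$$\|f\|_1\le C(\Sigma,\varepsilon)\,R^{-\frac{n+1}2+\varepsilon}\,\|\widehat f\|_1.\tag{5}$$

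**Remark 12 (Mechanism).** Inequality (5) is not a restriction estimate. Without the support assumption, a fixed bump shows that $\|f\|_{L^1(\Sigma_R)}\lesssim R^{-1}\|\widehat f\|_1$ is optimal.

The arbitrary power $R^{-N}$ in (4) is what allows us to reach $L^1$, since the part of $f$ carrying its $L^1$ norm may carry very little of its $L^2$ norm. We obtain this power by an iteration with two density thresholds. First we enlarge $X$ by the $R^{1/2}$-cubes in which it has density above $R^{-\varepsilon/2}$. Then we repeatedly add the tubes that are almost entirely covered. By decoupling, each round gains a fixed power of $R$ in the error. By the Kakeya hypothesis, each round costs an arbitrarily small power of $R$ in volume.

The Kakeya hypothesis enters Theorem 6 only through (5). By Corollary 8, the conclusions of Theorem 10 and Corollary 11 are therefore each equivalent to $\mathrm{Kak}(n)$.

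## 5 Dual Representation and Quantization

For $a>0$ and a finite complex measure $\sigma$ on $\mathbb R^d$, put
$$\mathcal A_a(\sigma)=\int_{\mathbb R^d}|\widehat\sigma(u)|\,(1+|u|)^{-d-a}\,du.$$

**Proposition 13 (Hölder test functions).** *Let $M$ be elliptic and assume $\mathrm{Kak}(k+1)$. Let $\gamma>a+k/2$ be a non-integer. For every $\phi\in C^\gamma(\mathbb R^d)$ and every finite complex measure $\sigma$ on $M$,*
$$\Big|\int\phi\,d\sigma\Big|\lesssim\|\phi\|_{C^\gamma}\,\mathcal A_a(\sigma).\tag{6}$$
*Consequently $\phi$ agrees on $M$ with the Fourier transform of a function that is $O((1+|u|)^{-d-a})$. Moreover, for every non-integer $\gamma>\alpha$,*
$$\Big|\int\phi\,d(\mu-\nu)\Big|\lesssim\|\phi\|_{C^\gamma}\,\mathrm T_{s,p}(\mu,\nu)\qquad(\mu,\nu\in\mathcal P(M)).\tag{7}$$

Let $e_m(\mu)$ be the infimum of $\mathrm T_{s,p}(\mu,\nu)$ over all $\nu\in\mathcal P(M)$ with at most $m$ atoms. For rates at $p=2$, see Colasanto et al. (2026).

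**Corollary 14 (Quantization rate).** *Let $M$ be elliptic, assume $\mathrm{Kak}(k+1)$, and let $\mu$ have a bounded density on $M$. For all $1\le p<\infty$ and $\varepsilon>0$,*
$$m^{-\frac12-\frac Hk-\varepsilon}\lesssim e_m(\mu)\lesssim m^{-\frac12-\frac Hk}.$$

For a smooth density supported inside a flat disc, lattices achieve the rate $m^{-1/p-H/k}$ (Appendix A.2). This beats stratified sampling by a power of $m$ when $p<2$. On an elliptic manifold no choice of nodes and weights can do so.

## 6 Further Directions

It is natural to ask whether (3) persists for saddle-shaped hypersurfaces. These may contain lines, and the estimate on sparse sets used in our proof then fails. A second question is whether (3) survives when only one of the two measures lies on $M$. Finally, Theorem 7 shows that some loss is needed at the endpoint, but we do not determine its size.

## 7 Conclusion

Below $p=2$, the Toscani–Fourier distance is sensitive to the extrinsic curvature of a model. On elliptic manifolds, curvature restores the Wasserstein exponent of the energy distance. The obstruction to this is exactly the compression of tubes in different directions, so that the sharp comparison theorem and the Kakeya conjecture imply each other.

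## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $\zeta$ be a smooth even probability density supported in $B(0,1/2)$, and let $\rho=\zeta_1*\zeta_2*\zeta_4*\cdots$. Put $\sigma_j=(\mu-\nu)*\rho_{2^j}$, so that $\sigma_j=\sigma_{j+1}*\zeta_{2^j}$.

Extend $W_r$ to pairs of positive measures of equal mass, and put $w_j=W_r(\sigma_j^+,\sigma_j^-)$. Since common mass can stay in place, any two positive measures with difference $\sigma_j$ are at distance at most $w_j$. Apply this to $\sigma_{j+1}^\pm*\zeta_{2^j}$. The triangle inequality gives
$$w_{j+1}\le w_j+2^{-j}\|\sigma_{j+1}\|_1^{1/r}.$$
Also $w_0\lesssim\|\sigma_0\|_1^{1/r}$ and $W_r(\mu,\nu)\le 2^{1-J}+w_J$. Hence (1) gives
$$W_r(\mu,\nu)\lesssim2^{-J}+\mathrm T_{s,p}^{1/r}\sum_{j=0}^J2^{j(\gamma/r-1)}.$$
If $\gamma<r$, let $J\to\infty$. If $\gamma>r$ and $0<\mathrm T_{s,p}\le1$, choose $2^{-J}\asymp\mathrm T_{s,p}^{1/\gamma}$. The remaining cases are trivial because $M$ is bounded. ∎

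### A.2 Proof of Proposition 3

**Step 1. Lower bound.** Let $p_0=\min\{p,2\}$ and $f=(\mu-\nu)*\rho_R$. The support of $f$ has volume $O(R^{k-d})$. The Hölder and Hausdorff–Young inequalities give
$$\|f\|_1\lesssim R^{(k-d)/p_0}\|\widehat f\|_{p_0}\lesssim R^{(k-d)/p_0}R^{H+d/p_0}\,\mathrm T_{s,p}=R^{\alpha_p}\,\mathrm T_{s,p}.$$
Apply Lemma 2 with $\gamma=\alpha_p$, or with $\gamma\downarrow\alpha_p$ if $r=\alpha_p$.

**Step 2. Upper bound.** The pair $\delta_x$ and $(1-t)\delta_x+t\delta_y$ has $W_r\asymp t^{1/r}$ and $\mathrm T_{s,p}\asymp t$. Thus $\vartheta_r\le1/r$.

Next let $\mu$ have a bounded density. Partition $M$ into at most $m$ cells $C_i$ of diameter $O(m^{-1/k})$, and hence of mass $O(1/m)$. Draw $X_i$ independently from $\mu$ conditioned on $C_i$, and set $\nu=\sum_i\mu(C_i)\delta_{X_i}$.

Then $\widehat\nu(u)-\widehat\mu(u)$ is a sum of independent centered terms bounded by $Cm^{-1}\min\{1,|u|m^{-1/k}\}$. By Hoeffding's inequality its $p$-th moment is $\lesssim m^{-p/2}\min\{1,|u|m^{-1/k}\}^p$. Integrating in $u$, we find a realization with
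$$\mathrm T_{s,p}(\mu,\nu)\lesssim m^{-\alpha/k}.\tag{A.1}$$
Since $\mu(B(x,t))\lesssim t^k$, every measure with $m$ atoms is at $W_1$-distance $\gtrsim m^{-1/k}$ from $\mu$. Hence $\vartheta_r\le1/\alpha$.

**Step 3. Flat discs.** Place the disc in $\mathbb R^k\times\{0\}$. Integrating out the other frequency variables turns the weight into $c|\xi|^{-k-pH}$ on $\mathbb R^k$.

Let $\mu$ have a smooth density $g$ supported inside the disc, and let $\nu$ be the probability measure proportional to $\sum_{z\in\mathbb Z^k}g(z/R)\delta_{z/R}$. By Poisson summation,
$$\widehat\nu(\xi)=Z^{-1}\sum_{j\in\mathbb Z^k}\widehat g(\xi+2\pi Rj),\qquad Z=1+O_N(R^{-N}).$$
For $|\xi|\le R$, the gradient of $\widehat\nu-\widehat g$ is $O_N(R^{-N})$, so $|\widehat\nu-\widehat g|\lesssim_N R^{-N}|\xi|$. On each period cell of $\widehat\nu$, the $L^p$ norm of $\widehat\nu-\widehat g$ is $O(1)$. Summing over cells gives $\mathrm T_{s,p}\lesssim R^{-H-k/p}$, while $W_1\gtrsim1/R$. Together with Step 2, this proves the last assertion. ∎

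### A.3 Two Cited Estimates

The first estimate is a consequence of the refined decoupling theorem of Guth et al. (2020).

**Theorem A (Carbery et al., 2024, Theorem 1.2).** *Let $\Sigma\subset\mathbb R^n$ be a convex patch with surface measure $dS$. For every $\eta>0$, $R\ge1$, $g\in L^2(\Sigma)$, weight $w\ge0$ and ball $B$ of radius $R$,*
$$\int_B|\widehat{g\,dS}|^2\,w\le C(\Sigma,\eta)\,R^\eta\sup_T\Big(\int_Tw^{\frac{n+1}2}\Big)^{\frac2{n+1}}\|g\|_2^2,$$
*where $T$ ranges over all tubes of radius $R^{1/2}$ and length $R$.*

The second is the polynomial form of the Logvinenko–Sereda theorem. By the *spectrum* of $F=\widehat f$ we mean the support of $f$.

**Theorem B (Kovrijkine, 2001, Theorem 3).** *Let $F\in L^2(\mathbb R^n)$ have spectrum in a cube of side $b$. Let $E$ have measure at least $\gamma\in(0,1]$ in every unit lattice cube. Then $\|F\|_2\le(C/\gamma)^C\|F\|_{L^2(E)}$, where $C=C(n,b)$.*

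### A.4 The Kakeya Statement in Terms of Tubes

In this subsection and the next, $k=n-1$. Identify a pair $(a,v)\in\mathbb R^k\times\mathbb R^k$ with the segment $\{(a+tv,t):0\le t\le1\}$, which has slope $v$. Its *$\delta$-thickening* is
$$\{(x,t):0\le t\le1,\ |x-a-tv|_\infty\le\delta\}.$$
For a family $\mathcal L$ of segments, let $\mathrm{vol}(\mathcal L,\delta)$ be the volume of the union of the $\delta$-thickenings. A covering argument in each horizontal slice shows that multiplying $\delta$ by a constant changes this volume by at most a constant factor.

The following lemma is folklore. We include a proof because the uniformity matters.

**Lemma A.1.** *Assume $\mathrm{Kak}(n)$ and let $\eta>0$. If $0<\delta<1$ and the slopes of $\mathcal L$ are $\delta$-separated and lie in a unit cube, then $\mathrm{vol}(\mathcal L,\delta)\ge c_\eta\,\delta^{k+\eta}\,\#\mathcal L$.*

*Proof.* By shearing, we may assume that the slopes lie in $[0,1]^k$. Suppose the claim fails for $\eta=2\beta$, where we may assume $\beta<1$. Then there are families with $\delta$ arbitrarily small and $\mathrm{vol}(\mathcal L,\delta)\le\delta^{k+2\beta}\#\mathcal L$.

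Reduce the intercepts modulo $\mathbb Z^k$. This costs only a constant factor, since subfamilies with different integer parts occupy boundedly overlapping regions.

Translate the set of slopes by a uniformly random $w\in[-2,2]^k$. The translate comes within $\delta$ of a given point of $[0,1]^k$ with probability $\gtrsim\delta^k\#\mathcal L$. Hence some $O(\log(1/\delta)/(\delta^k\#\mathcal L))$ translates have an $O(\delta)$-dense union in $[0,1]^k$. The corresponding shears $(x,t)\mapsto(x+tw,t)$ preserve volumes and intercepts. For arbitrarily small dyadic $\delta$, we thus obtain a map $a:[0,1)^k\to[0,1)^k$ whose family of segments $(a(v),v)$ satisfies $\mathrm{vol}(a,\delta)\le\delta^\beta$.

Start with $a_0=0$ and $r_0=1/2$. Given $(a_j,r_j)$, choose such a pair $(a,\delta)$ with $\delta\le r_j$. Put $r_{j+1}=r_j\delta$ and
$$a_{j+1}(z+r_jw)=a_j(z)+r_ja(w)\qquad\big(z\in r_j\mathbb Z^k\cap[0,1)^k,\ w\in[0,1)^k\big).$$
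Each $z$ contributes volume $r_j^k\,\mathrm{vol}(a,\delta)$, so
$$\mathrm{vol}(a_{j+1},r_{j+1})\le\delta^\beta\le r_{j+1}^{\beta/2}.$$

Let $E_j$ be the closure of the $4r_j$-thickening of the $j$-th family. Each new segment lies in the $2r_j$-thickening of an old one, so the compact sets $E_j$ are nested. By compactness, their intersection contains a segment of every slope in $[0,1)^k$. Its $r_j$-neighborhood has volume $O(r_j^{\beta/2})$. A finite union of rotated copies of this intersection contradicts $\mathrm{Kak}(n)$. ∎

### A.5 Proof of Theorem 10

We may assume $\varepsilon<1$. Let $L=R^\eta$, where $\eta>0$ will be chosen at the end, and take $R$ large in terms of $\eta$. Exponents $C$ in expressions $L^C$ depend only on $\Sigma$. Write $F=\widehat f$. We write $\mathrm{Neg}$ for any quantity that is $O(R^{-N'})\|F\|_2^2$ for every $N'$, uniformly in $f$ and in all the sets below.

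**Step 0. Caps and tubes.** Take $\varphi\in C_c^\infty(\mathbb R^n)$ with $\varphi\ge0$ and $\sum_{\theta\in\mathbb Z^n}\varphi(\cdot-\theta)=1$. Put $\varphi_\theta(x)=\varphi(R^{1/2}x-\theta)$, and keep only the $O(R^{k/2})$ indices for which the *cap* $\Sigma_R\cap\operatorname{supp}\varphi_\theta$ is nonempty. Then
$$F=\sum_\theta F_\theta,\qquad F_\theta=\widehat{\varphi_\theta f}=(2\pi)^{-n}\,\widehat{\varphi_\theta}*F.$$

Choose $x_\theta=(y_\theta,h(y_\theta))\in\Sigma$ within $1/R$ of the cap. Put $v_\theta=-\nabla h(y_\theta)$ and
$$\Lambda_\theta(\xi,\tau)=\big(R^{-1/2}(\xi-\tau v_\theta),\ \tau/R\big),\qquad \Pi_\theta=\Lambda_\theta^{\top}[-1,1]^n.$$
By Taylor's formula, the cap lies in $x_\theta+C\Pi_\theta$. These boxes have bounded overlap, have volume $O(R^{-(n+1)/2})$, and lie within $O(1/R)$ of a fixed, slightly larger convex patch. Since $\nabla h$ is bi-Lipschitz, the slopes $v_\theta$ are bounded and each cube of side $R^{-1/2}$ contains $O(1)$ of them.

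The *$\theta$-tubes* are the preimages under $\Lambda_\theta$ of the unit lattice cubes. They tile $\mathbb R^n$, and each has volume $R^{(n+1)/2}$. We write $cT$ for the concentric dilate of a tube $T$.

**Step 1. Counting full tubes.** Let $U$ have finite measure. Call a tube $T$ *$U$-full* if $|T\setminus U|\le L^{-3n}|T|$. We claim that
$$\#\{\theta:\text{some $\theta$-tube is $U$-full}\}\lesssim L\,R^{-(n+1)/2}|U|,\tag{A.2}$$
$$\Big|\bigcup_{T\ U\text{-full}}3LT\Big|\lesssim L^{4n}|U|.\tag{A.3}$$
For any family of full tubes and any $\omega\ge L^{-3n}$, subtracting the uncovered parts shows that
$$\Big|\bigcup T\Big|\ge2\omega\sum|T|\quad\Longrightarrow\quad\Big|U\cap\bigcup T\Big|\ge\omega\sum|T|.\tag{A.4}$$

Rescale by $1/R$ and put $\delta=R^{-1/2}$, so that $\delta^\eta=L^{-1/2}$. Each tube becomes the $\delta/2$-thickening of a segment of slope $v_\theta$ in one of the slabs $j\le t<j+1$.

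To prove (A.2), choose one full tube for each index being counted. A fixed proportion of these tubes have $\delta$-separated slopes lying in one unit cube. For this subfamily, Lemma A.1 in each slab gives $|\bigcup T|\gtrsim L^{-1/2}\sum|T|$. Now apply (A.4) with $\omega=1/L$.

For (A.3) we use the projective change of variables that relates Kakeya and Nikodym sets (Tao, 1999). It suffices to treat the tubes in one slab, say $0\le t<1$, with $U$ replaced by its part in that slab. The dilates $3LT$ then lie in $|t|\le2L$.

Fix $|t_0|\le2L$, and write the axis of each full tube as $x=b_T+(t-t_0)v_T$. Choose a maximal family $\mathbb T'$ of full tubes with $\delta$-separated points $b_T$. The slice of $\bigcup3LT$ at height $t_0$ has $k$-dimensional measure $\lesssim(L\delta)^k\#\mathbb T'$.

Choose an interval $I\subset[0,1]$ of length $1/4$ at distance at least $1/4$ from $t_0$. For $t\in I$ put
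$$(x',t')=\Big(\frac x{t-t_0},\ \frac1{t-t_0}\Big).$$
This map has Jacobian at most $4^{n+1}$, and it sends $T$ to the set $|x'-v_T-t'b_T|_\infty\le\delta|t'|/2$. Here $|t'|\gtrsim1/L$, and $t'$ runs over an interval of length $\gtrsim L^{-2}$. The new slopes are the points $b_T$.

Consider the tubes of $\mathbb T'$ with $b_T$ in a given unit lattice cube. Dilating their images by $CL^2$ and applying Lemma A.1, we get $|\bigcup T|\gtrsim L^{-2n-1/2}\sum|T|$ for this group. The group lies within horizontal distance $O(L)$ of its cube, so at most $O(L^k)$ groups meet at any point. Hence
$$\Big|\bigcup_{\mathbb T'}T\Big|\gtrsim L^{-3n+1/2}\sum_{\mathbb T'}|T|.$$
By (A.4) with $\omega=L^{-3n}$, we have $\delta^k\#\mathbb T'\le L^{3n}|U|$. The slice therefore has measure $\lesssim L^{k+3n}|U|$. Integrating in $t_0$ proves (A.3).

**Step 2. Sparse sets carry little energy.** Return to the original scale, and tile $\mathbb R^n$ by *grid cubes* of side $R^{1/2}$. Suppose that $Z$ has density at most $\lambda$ in each grid cube, and that $G\in L^2$ has spectrum within $O(1/R)$ of a fixed convex patch. We claim that
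$$\int_Z|G|^2\lesssim L\,\lambda^{2/(n+1)}\|G\|_2^2.\tag{A.5}$$

A tube $T$ of radius $R^{1/2}$ and length $R$ meets $O(R^{1/2})$ grid cubes, so $|Z\cap T|^{2/(n+1)}\lesssim R\lambda^{2/(n+1)}$. Foliate the spectrum by vertical translates of a slightly larger patch. This gives
$$G(u)=\int_{|z|\lesssim1/R}e^{izu_n}\,\widehat{g_z\,dS}(u)\,dz,\qquad\int\|g_z\|_2^2\,dz\asymp\|G\|_2^2.$$
Cauchy–Schwarz in $z$ and Theorem A with $w=1_Z$ give (A.5) with $Z\cap B$ in place of $Z$, for every ball $B$ of radius $R$.

Now cover $\mathbb R^n$ by a lattice of such balls. Choose Schwartz functions $\psi_B$ with spectrum in $B(0,1/R)$, with $|\psi_B|\ge1$ on $B$, and with $\sum_B|\psi_B|^2\lesssim1$. Applying the local estimate to $G\psi_B$ and summing proves (A.5).

**Step 3. Replacing $F$ by a function of controlled norm.** Let $Y$ be a finite union of grid cubes, and let $Y^+$ be the union of their $3L$-dilates. In this step, "full" means $Y^+$-full. Let $Y'$ be the union of $Y$ and all grid cubes that meet $2LT$ for some full tube $T$. Such cubes lie in $3LT$, so (A.3) gives
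$$|Y'|\le L^C|Y|.\tag{A.6}$$

We first show that
$$\sum_\theta\int_{(Y^+)^c}|F_\theta|^2\le2\int_{Y^c}|F|^2+\mathrm{Neg}.\tag{A.7}$$
Split $F=F1_{Y^c}+F1_Y$ in the convolution defining $F_\theta$. The first part is controlled by Plancherel's theorem, since $\sum\varphi_\theta^2\le1$. On $(Y^+)^c$, the second part involves only the restriction of $\widehat{\varphi_\theta}$ to $|u|\ge LR^{1/2}$, whose $L^1$ norm is smaller than any power of $1/R$. This proves (A.7).

Fix a Schwartz function $\psi$ with integral $1$ and spectrum in $[-1,1]^n$. Let $\Omega_\theta$ be the union of the dilates $LT$ of the full $\theta$-tubes, and set
$$\chi_\theta=1-\big(\psi*1_{\Lambda_\theta\Omega_\theta}\big)\circ\Lambda_\theta .$$
These functions are uniformly bounded. For every $N'$, we have $\chi_\theta=O(R^{-N'})$ on the full $\theta$-tubes and $\chi_\theta=1+O(R^{-N'})$ outside $Y'$. The spectrum of $\chi_\theta F_\theta$ lies in $x_\theta+C\Pi_\theta$.

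Let $E_\theta$ be the union of $(Y^+)^c$ and the full $\theta$-tubes. By the definition of fullness, $E_\theta$ has density at least $L^{-3n}$ in every $\theta$-tube. Theorem B, in the coordinates $\Lambda_\theta$, gives
$$\|\chi_\theta F_\theta\|_2^2\le L^C\int_{E_\theta}|\chi_\theta F_\theta|^2.$$
The full tubes contribute $\mathrm{Neg}$ to the right side. Summing and using (A.7), we obtain
$$\sum_\theta\|\chi_\theta F_\theta\|_2^2\le L^C\int_{Y^c}|F|^2+\mathrm{Neg}.\tag{A.8}$$

Put $G=\sum_\theta\chi_\theta F_\theta$. Its spectrum is as required in Step 2. By bounded overlap of the spectra and the properties of $\chi_\theta$,
$$\|G\|_2^2\le L^C\int_{Y^c}|F|^2+\mathrm{Neg},\qquad\int_{(Y')^c}|F-G|^2=\mathrm{Neg}.\tag{A.9}$$

**Step 4. Iteration.** Put $\lambda=R^{-\varepsilon/2}$. Let $Y_0$ be the union of the grid cubes in which $X$ has density greater than $\lambda$. Then $|Y_0|\le|X|/\lambda$, and $Z=X\setminus Y_0$ satisfies the hypothesis of Step 2. Define $Y_{j+1}=Y_j'$. None of these sets depends on $f$. Put
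$$\mathcal E=\int_{X^c}|F|^2,\qquad \mathcal E_j=\int_{Y_j^c}|F|^2.$$
Let $G_j$ be the function of Step 3 for $Y=Y_j$. Since $X\setminus Y_{j+1}\subset Z$, estimates (A.9) and (A.5) give
$$\mathcal E_{j+1}\le\mathcal E+2\int_Z|G_j|^2+\mathrm{Neg}\le\mathcal E+L^C\lambda^{2/(n+1)}\mathcal E_j+\mathrm{Neg}.$$

Set $\varepsilon_1=\varepsilon/(2n+2)$, so that $\lambda^{2/(n+1)}=R^{-2\varepsilon_1}$, and let $J=\lceil(N+2)/\varepsilon_1\rceil$. Neither $J$ nor the exponents $C$ depend on $\eta$. We now choose $\eta$ so small that $L^{C(J+1)}\le R^{\varepsilon_1}$ for all exponents $C$ in this proof. Then $\mathcal E_{j+1}\le\mathcal E+R^{-\varepsilon_1}\mathcal E_j+\mathrm{Neg}$. Iterating this inequality and (A.6) gives
$$\mathcal E_J\le2\mathcal E+R^{-N-2}\|F\|_2^2+\mathrm{Neg},\qquad|Y_J|\le L^{CJ}R^{\varepsilon/2}|X|.\tag{A.10}$$

**Step 5. Conclusion.** Call $\theta$ *bad* if some $\theta$-tube is $Y_J^+$-full, and let $A$ be the union of the bad caps. By (A.2) and (A.10),
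$$|A|\le L^CR^{-(n+1)}|Y_J|\le R^{-(n+1)+\varepsilon}|X|.$$
Apply Step 3 with $Y=Y_J$. If $\theta$ is not bad, then $\chi_\theta=1$. Outside $A$, the function $f$ is the sum of $\varphi_\theta f$ over these indices. Bounded overlap and (A.8) therefore give
$$\int_{A^c}|f|^2\lesssim\sum_{\theta\text{ not bad}}\|F_\theta\|_2^2\le L^C\mathcal E_J+\mathrm{Neg}.$$
Together with (A.10), this proves (4) for large $R$. ∎

### A.6 Proof of Corollary 11

We may normalize $\|\widehat f\|_1=1$. Then $\|f\|_\infty\le1$ and $\|f\|_2\lesssim1$, and the claim is trivial for bounded $R$.

Put $v=R^{-(n+1)/2}$. For $t>0$, the set $X=\{|\widehat f|>tv\}$ satisfies $|X|\le1/(tv)$ and $\int_{X^c}|\widehat f|^2\le tv$. Theorem 10 with $N=n+1$ gives
$$|\{|f|>t\}|\le|A|+t^{-2}\int_{A^c}|f|^2\lesssim R^\varepsilon\frac vt+\frac{v^2}{t^2}.$$
Integrate this over $v\le t\le1$, and use $|\Sigma_R|\lesssim1$ for $t<v$. We obtain $\|f\|_1\lesssim R^\varepsilon v\log R$, which suffices because $\varepsilon$ is arbitrary. ∎

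### A.7 Proof of Proposition 13

Put $n=k+1$.

**Step 1. A convex patch in $\mathbb R^n$.** Let $\sigma$ be carried by a convex patch. Choose an even $\omega\in C_c^\infty(B(0,1))$ with integral $1$ and vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. Corollary 11 gives
$$\|\sigma*\omega_R\|_1\lesssim R^{-\frac{n+1}2+\varepsilon}\int|\widehat\sigma(u)|\,|\widehat\omega(u/R)|\,du\lesssim R^{\frac k2+a+\varepsilon}\mathcal A_a(\sigma).$$
Telescoping $\omega_R*\omega_R$ over dyadic $R\ge1$ gives
$$\int\phi\,d\sigma=\int(\phi*\omega)(\sigma*\omega)+\sum_R\int\big(\phi*(\omega_{2R}-\omega_R)\big)\big(\sigma*(\omega_{2R}+\omega_R)\big).$$
Since $\|\phi*(\omega_{2R}-\omega_R)\|_\infty\lesssim R^{-\gamma}\|\phi\|_{C^\gamma}$, the series converges geometrically for small $\varepsilon$. This proves (6) on the patch.

**Step 2. General codimension.** Fix $x_0\in M$, take $e$ from Definition 4, and let $P_0=T_{x_0}M\oplus\mathbb Re$. If $x_0$ is a boundary point, first extend $M$ slightly. The orthogonal projection onto $P_0$ embeds a neighborhood of $x_0$ as a hypersurface with definite second fundamental form.

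By the inverse function theorem with parameters, there are a neighborhood $O$ of $x_0$ in $M$ and a neighborhood $\mathcal G$ of $P_0$ in the Grassmannian of $n$-planes with the following property. For each $P\in\mathcal G$, the projection $\pi_P$ maps $O$ into a convex patch in $P$, and there is a smooth map $\iota_P:P\to\mathbb R^d$ with $\iota_P\circ\pi_P=\mathrm{id}$ on $O$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ satisfy $M\cap\operatorname{supp}\chi\subset O$. The Fourier transform of $(\pi_P)_\#(\chi\sigma)$ is the restriction of $\widehat{\chi\sigma}$ to $P$. Step 1, applied to a cutoff of $\phi\circ\iota_P$, gives
$$\Big|\int\phi\chi\,d\sigma\Big|\le C(P)\,\|\phi\|_{C^\gamma}\,I(P),\qquad I(P)=\int_P|\widehat{\chi\sigma}(u)|(1+|u|)^{-n-a}\,du.$$
The finite constant $C(P)$ does not depend on $\phi$ or $\sigma$. For some $C_0$, the set $\{P\in\mathcal G:C(P)\le C_0\}$ has positive outer measure. Since $I$ is measurable and nonnegative, polar integration over the Grassmannian gives
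$$\Big|\int\phi\chi\,d\sigma\Big|\lesssim\|\phi\|_{C^\gamma}\int I(P)\,dP=c\,\|\phi\|_{C^\gamma}\int_{\mathbb R^d}|\widehat{\chi\sigma}(u)|\,|u|^{n-d}(1+|u|)^{-n-a}\,du.$$
The convolution of the last weight with $|\widehat\chi|$ is $O((1+|u|)^{-d-a})$. Hence the last integral is $\lesssim\mathcal A_a(\sigma)$. A finite partition of unity proves (6).

**Step 3. Consequences.** By (6) and the Hahn–Banach theorem, there is $b\in L^\infty$ with
$$\int\phi\,d\sigma=\int\widehat\sigma(u)\,b(u)\,(1+|u|)^{-d-a}\,du$$
for all $\sigma$ on $M$. Taking $\sigma=\delta_x$ gives the stated representation of $\phi$.

Finally, if $\gamma>\alpha$, choose $H<a<\gamma-k/2$. The function $|u|^s(1+|u|)^{-d-a}$ belongs to $L^{p'}$, where $p'$ is conjugate to $p$. Hölder's inequality gives $\mathcal A_a(\mu-\nu)\lesssim\mathrm T_{s,p}(\mu,\nu)$, and (7) follows. ∎

### A.8 Proofs of Theorem 6 and Corollary 14

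Let $\gamma>\alpha$ be a non-integer. If $\|g\|_\infty\le1$, then $\|g*\rho_R\|_{C^\gamma}\lesssim R^\gamma$. Taking the supremum over $\phi=g*\rho_R$ in (7) gives (1). Lemma 2, with $\gamma\downarrow\alpha$, yields $\vartheta_r(M)\ge1/\max\{r,\alpha\}$. Proposition 3 gives the opposite inequality. This proves Theorem 6.

The upper bound in Corollary 14 is (A.1). For the lower bound, let $\nu$ have at most $m$ atoms, and take $R=C_1m^{1/k}$ with $C_1$ large. At least half of the mass of $\mu$ lies farther than $2/R$ from the atoms. Hence $\|(\mu-\nu)*\rho_R\|_1\ge1/2$, and (1) gives $\mathrm T_{s,p}(\mu,\nu)\gtrsim m^{-\gamma/k}$. ∎

### A.9 Proof of Theorem 7

Here $d=k+1$. After a rigid motion, $M$ contains the graph of a function $h$ near $0$, with $h(0)=0$, $\nabla h(0)=0$ and positive definite Hessian.

**Step 1. A family of segments.** Let $E$ be a Kakeya set, let $\delta$ be small, and let $m_\delta$ be the volume of the $\delta$-neighborhood of $E$. Constants may depend on $E$.

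For each $v\in\delta\mathbb Z^k\cap[0,1]^k$, the set $E$ contains a unit segment of direction $(v,1)$. Its heights fill an interval of length at least $d^{-1/2}$. By pigeonholing, a fixed proportion of these intervals contain a common interval of length $d^{-1/2}/2$.

After a fixed dilation and a translation of $E$, we obtain a $\delta$-separated set $V\subset[0,1]^k$ with $\#V\asymp\delta^{-k}$ and points $a_v$ with $1\le|a_v|\lesssim1$, such that the copy of $E$ contains $\{(a_v+tv,t):|t|\le1\}$ for each $v\in V$. For $j\ge0$ put
$$U_j=\{(x,t):|t|\le1,\ |x-tv\pm a_v|\le2^j\delta\text{ for some $v\in V$ and some sign}\},$$
and let $U_{-1}=\emptyset$. The two signs give sets that are reflections of each other through the origin, so $|U_j|\lesssim2^{jd}m_\delta$.

**Step 2. The measures.** Let $K$ be large with $K\le1/\delta$, and put
$$\ell=\delta/K,\qquad R=K/\delta^2.$$
Thus $\ell R=1/\delta$ and $KR=\ell^{-2}$. Define $y_v$ near $0$ by $\nabla h(y_v)=-v/K$. These points are $c\ell$-separated for a constant $c>0$. Fix a nonzero even real function $\varphi\in C_c^\infty(B(0,c/3))$, and set
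$$g_v(y)=K^k\,\varphi\Big(\frac{y-y_v}\ell\Big)\sin\big(Ra_v\cdot(y-y_v)\big),\qquad g=\sum_{v\in V}\epsilon_vg_v,$$
where the $\epsilon_v$ are independent random signs.

The functions $g_v$ have mean zero and disjoint supports. For every choice of signs,
$$\|g\|_1\lesssim1,\qquad\|g\|_2^2\asymp K^k,\qquad\mathrm{Lip}(g)\lesssim K^kR.$$
Let $\sigma$ be the lift of $c_0\,g\,dy$ to the graph, with $c_0>0$ a small constant. Adding a common atom to $\sigma^+$ and $\sigma^-$ gives $\mu,\nu\in\mathcal P(M)$ with $\mu-\nu=\sigma$. Testing against the Lipschitz function $(y,z)\mapsto g(y)/(K^kR)$ shows that
$$W_1(\mu,\nu)\gtrsim1/R.\tag{A.11}$$

**Step 3. The Fourier distance.** Put
$$G_v(\xi,\tau)=\int e^{i(\xi\cdot y+\tau h(y))}g_v(y)\,dy,\qquad S^2=\sum_v|G_v|^2.$$
Since $p\le2$, we have $\mathbb E|\widehat\sigma|^p\lesssim S^p$. It remains to bound $\int S^p|u|^{-d-pH}du$.

Write $u=(\xi,\tau)=(Rx,KRt)$, and substitute $y=y_v+\ell z$. For $|t|\le1$, the nonlinear part of the phase has bounded derivatives of every order in $z$, because $|\tau|\ell^2\le1$. Integration by parts gives
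$$|G_v(u)|+|\nabla G_v(u)|\lesssim_N\delta^k\sum_\pm\Big(1+\frac{|x-tv\pm a_v|}\delta\Big)^{-N}\qquad(|t|\le1).\tag{A.12}$$

*Low frequencies.* If $|u|\le R/4$, then $|x-tv\pm a_v|\ge1/2$. Since $G_v(0)=0$, (A.12) gives $S(u)\lesssim_N\delta^N|u|$. As $K\le\delta^{-1}$ and $R\le\delta^{-3}$, this region contributes $O((KR)^{-p\alpha})$ for large $N$.

*High frequencies.* By Plancherel's theorem, $\int S^2d\xi\lesssim K^k$ for each $\tau$. By Hölder's inequality, the shell $|u|\asymp\Lambda$ contributes at most a constant times
$$\Lambda^{-d-pH}\,\Lambda^{d(1-p/2)}(\Lambda K^k)^{p/2}=\Lambda^{-p\alpha}K^{kp/2}.$$
Summing over dyadic $\Lambda\gtrsim KR$ gives $O(R^{-p\alpha}K^{-pH})$.

*Middle frequencies.* If $R/4\le|u|\le KR$, then $|t|\le1$. By (A.12), the integral of $S^2\,dx\,dt$ over $U_j\setminus U_{j-1}$ is $O_N(2^{-jN}\delta^{2k})$. Hölder's inequality on each of these sets gives
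$$\int_{|t|\le1}S^p\,dx\,dt\lesssim m_\delta^{1-p/2}\,\delta^{kp}.$$
Now $du=KR^d\,dx\,dt$, the weight is $O(R^{-d-pH})$, and $\delta^2=K/R$. This region therefore contributes $O(R^{-p\alpha}K^dm_\delta^{1-p/2})$.

Adding the three regions, we find signs for which
$$\mathrm T_{s,p}(\mu,\nu)^p\lesssim R^{-p\alpha}\big(K^{-pH}+K^dm_\delta^{1-p/2}\big).\tag{A.13}$$

**Step 4. Conclusion.** For part 1, take $E$ of measure zero (Besicovitch, 1928), so that $m_\delta\to0$. Let $\delta\to0$ and then $K\to\infty$. By (A.11) and (A.13), the ratio $\mathrm T_{s,p}/W_1^\alpha$ becomes arbitrarily small.

For part 2, there are a Kakeya set $E$ and $\beta\in(0,1)$ with $m_\delta\le\delta^\beta$ along a sequence $\delta\to0$. Take $K=\delta^{-b}$, where $b=\beta(1-p/2)/(d+pH)$. Then (A.13) gives
$$\mathrm T_{s,p}\lesssim R^{-\alpha}K^{-H}=R^{-\alpha-bH/(2+b)}.$$
Together with (A.11), this shows that $\vartheta_1(M)<1/\alpha$. ∎
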